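\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Constrained school choice without $\alpha$-reducibility:\\ algorithms, lattices and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained school choice, each student sends a list of at most $\ell$ schools to the deferred acceptance procedure, knowing only the distribution of her competitors. For $\ell=1$, finitely many equally likely types and distinct scores, Gimbert, Mathieu and Mauras compute a symmetric Bayes-Nash equilibrium when preferences are strongly $\alpha$-reducible. We give a polynomial-time algorithm which does not need this last hypothesis. The conditions on $\ell$ and on the scores are needed: computing an interim $\varepsilon$-equilibrium is PPAD-hard for a constant $\varepsilon$ if ties are allowed, and also for every fixed $\ell\geq2$, even when all students have the same values.
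We then consider continuous types, with $\ell=1$ and ties of probability zero. We compute a pure $\varepsilon$-equilibrium from polynomially many samples. If almost every student has a positive value for some school, we also prove that equilibrium admission probabilities form a complete distributive lattice, and that they are unique under strong $\alpha$-reducibility. In this setting, these results answer two questions of the same authors.
\end{abstract}

\section{Introduction}

Many school admission systems run the deferred acceptance procedure of Gale and Shapley~\cite{GS62} on lists of bounded length $\ell$. A student must then weigh how much she likes each school against her chance of getting in, and this chance depends on the lists of competitors she does not know.

Gimbert, Mathieu and Mauras~\cite{GMM21} describe this situation as a Bayesian game with $n$ students and $m$ schools. They prove that a symmetric equilibrium exists. For finitely many equally likely types with distinct scores, they compute one in two cases. The first is $\ell=1$ with \emph{strongly $\alpha$-reducible} preferences (their Theorem~5.3). The second is when all schools rank students identically (their Theorem~5.4). In both cases types can be settled one after another, and no decision is ever revised. They reach continuous distributions through a convergence theorem (their Theorem~6.3), which relies on continuity assumptions and gives no rate. They ask whether equilibria with $\ell=1$ form a lattice, and whether the uniqueness obtained by elimination survives with continuous types.

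In this paper, we remove the assumption of $\alpha$-reducibility and show where tractability stops. Section~\ref{sec:model} recalls the model, and Section~\ref{sec:examples} presents the main ideas on small examples. Our results are the following.
\begin{itemize}
\item Section~\ref{sec:structure} considers $\ell=1$ and continuous types without ties, where almost every student has a positive value for some school. Equilibrium admission probabilities form a complete distributive lattice (Theorem~\ref{thm:lattice}). Under strong $\alpha$-reducibility they are unique, and so are the payoffs (Theorem~\ref{thm:unique}).
\item Section~\ref{sec:algo} considers $\ell=1$ and $k$ equally likely types with distinct scores. For arbitrary preferences, we compute an exact pure equilibrium using at most $k^2$ proposals (Theorem~\ref{thm:finite}).
\item Section~\ref{sec:conv} returns to $\ell=1$ and continuous types without ties. For values in $[0,1]$, we compute a pure $\varepsilon$-equilibrium from $\tilde O(nm/\varepsilon^3)$ samples. Values and scores only need to be measurable (Theorem~\ref{thm:sample}).
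\item Section~\ref{sec:hard} shows that the finite problem is PPAD-hard at constant accuracy for $\ell=1$ with ties (Theorem~\ref{thm:ties}). It is also PPAD-hard for every fixed $\ell\geq 2$, even with distinct scores and strongly $\alpha$-reducible preferences (Theorem~\ref{thm:two}).
\end{itemize}

\paragraph{Related work.}
With complete information and $\ell=1$, Haeringer and Klijn~\cite{HK09} show that the outcomes of pure equilibria are the stable matchings. With incomplete information, Deng, Li, Li and Qi~\cite{DLLQ22} characterize the symmetric equilibria of a game where each player enters one contest, all contests use the same ranking, and prizes have common values. Goursat~\cite{Gou25} studies a related model with private priority scores. Like~\cite{DLLQ22}, we describe strategies by cumulative masses of applicants, but we allow scores to depend on the school and values to depend on the student.

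The finite game with $\ell=1$ is a player-specific congestion game with priorities; see Ackermann et al.~\cite{AGMRV08} and Ravindran Vijayalakshmi, Schr\"oder and Tamir~\cite{RST19} for related models. The closest statement is Theorem~4.5 of Takazawa~\cite{Tak24}. It asserts that pure equilibria exist in a class containing our game, through a finite procedure with no polynomial bound. What Theorem~\ref{thm:finite} adds to it is the polynomial running time.\footnote{That statement also allows tied priorities, which appears to conflict with our example in Section~\ref{sec:extie}. We do not rely on it.}

Our lattice proof adapts the decomposition argument for stable marriages~\cite{Knu76,GS85}. Azevedo and Leshno~\cite{AL16} and Arnosti~\cite{Arn22} prove lattice and rural hospital theorems for stable matchings in continuum models, where students do not choose their applications strategically. Splitting a school into ordered copies is classical~\cite{GS85}, though our copies are ranks among types rather than seats. The sampling bound uses sample compression~\cite{LW86}. The reductions start from the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos~\cite{DFHM22}, and the second one uses the portfolio trade-off studied by Chade and Smith~\cite{CS06}.

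\paragraph{Takeaway message.}
Aligned preferences are not what makes one application tractable. With $\ell=1$ and distinct scores, equally likely types compete for ranks in queues, and this competition is itself a stable marriage problem. With a tie or a second application, more competition in one place can mean less competition in another. This is enough to simulate Boolean circuits.

\section{The model}\label{sec:model}

We use the model of~\cite{GMM21}. There are $n\geq2$ students, whose types are drawn without replacement from a known distribution $\mu$ on $T=[0,1]^d$. School $j\in[m]$ has a capacity $c_j\geq1$. A student of type $t$ has value $v_j(t)\geq0$ and score $s_j(t)\in[0,1]$ at this school, where $v_j$ and $s_j$ are bounded and measurable. Each student sees her own type and reports a list of at most $\ell$ schools. Schools prefer higher scores and break ties uniformly at random. Student-proposing deferred acceptance is then run. A student receives the value of her school, or $0$ if she is unmatched.

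A strategy $p$ is a measurable map from types to distributions over lists. It is \emph{pure} if it never randomizes. The \emph{regret} of type $t$ is her best possible expected payoff minus her expected payoff from $p(t)$, when all other students follow $p$. We call $p$ an \emph{equilibrium} if $\mu$-almost every type has regret $0$, and an \emph{$\varepsilon$-equilibrium} if every type has regret at most $\varepsilon$. Thus equilibria are always symmetric, and approximation is in the interim sense, which implies the ex-ante one.

We consider two settings.
\begin{itemize}
\item In a \emph{finite game}, there are $k\geq n$ types and $\mu$ is uniform on them. The input consists of $n$, the capacities, and the rational tables of values and scores. The game has \emph{distinct scores} if no school gives the same score to two types.
\item In a \emph{continuous game}, $\mu(s_j^{-1}(\{y\}))=0$ for all $j$ and $y$. Types are then independent, and ties have probability zero. The functions $v_j$ and $s_j$ need not be continuous.
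\end{itemize}

\begin{definition}[strong $\alpha$-reducibility~\cite{GMM21}]\label{def:alpha}
The game is strongly $\alpha$-reducible if, for every finite nonempty set $S$ of types and every $\rho\in[0,1]^m$, there is a pair $(t,j)\in S\times[m]$ such that $t$ maximizes $s_j$ over $S$ and $j$ maximizes $\rho_jv_j(t)$ over $[m]$.
\end{definition}

The original definition also quantifies over infinite sets $S$, which we will not need. The condition holds when all functions $s_j$ are equal, and when all functions $v_j$ are constant.

\section{Motivating examples}\label{sec:examples}

\subsection{Opposed preferences}

Take $n=2$, $\ell=1$, three types $A,B,C$ and two schools of capacity $1$. School 1 ranks $A\succ C\succ B$ and school 2 ranks $B\succ C\succ A$. The value vectors of $A,B,C$ are $(1,3)$, $(3,1)$ and $(3,2)$. The favorite type of each school prefers the other school, so the algorithm of~\cite{GMM21} cannot make its first step.

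A student who is behind $r$ other applying types at school $j$ is admitted with probability $1-r/2$. We treat this \emph{position} $(j,r)$ as an object of value $v_j(t)(1-r/2)$, and let types propose to positions. Type $A$ obtains $(2,0)$ and type $C$ obtains $(1,0)$. Type $B$ is rejected from $(1,0)$ and settles for $(1,1)$, which is worth $3/2$ to her. This is an equilibrium.

\subsection{Tied scores}\label{sec:extie}

Take $n=2$, $\ell=1$, four types $A,B,B',C$ and three schools of capacities $1,1,2$. School 1 ranks $A\succ B\sim B'\succ C$, and school 2 ranks $C\succ A\succ B\succ B'$. The value vectors are $(3,4,0)$ for $A$, $(4,0,3)$ for $B$ and $B'$, and $(2,1,0)$ for $C$.

This game has no pure equilibrium. If $A$ applies to school 1, that school is worth at most $8/3$ to $B$ and $B'$, who choose school 3. Then $C$ chooses school 1, and $A$ would rather move to school 2. If $A$ does not apply to school 1, it is worth at least $10/3$ to $B$ and $B'$, who both choose it. Then $C$ chooses school 2, and $A$ would rather move to school 1. The arrival of one applicant drives away two, which helps the type below them.

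\subsection{Two applications}

A student has a safety school of value $16$, which is available with probability $q$. Above it she can list a school of value $24$, available with probability $1/8$, or a school of value $42$, available with probability $1/16$. If these events are independent, the advantage of the second option is
\[
\tfrac1{16}(42-16q)-\tfrac18(24-16q)=q-\tfrac38 .
\]
When the safety school gets crowded, she moves her first choice from the school of value $42$ to the school of value $24$. One school receives a copy of the congestion, and the other receives its negation.

\section{Structure of the Bayes-Nash equilibria}\label{sec:structure}

In this section the game is continuous and $\ell=1$.

\subsection{Admission profiles}

Let $p_j(t)$ be the probability that type $t$ applies to school $j$. Define
\[
\nu_j(E)=\int p_j(t)\,\one[s_j(t)\in E]\,d\mu(t),\qquad x_j(s)=\nu_j((s,1]),\qquad F_j(x)=\PP[\mathrm{Bin}(n-1,x)<c_j].
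\]
The measure $\nu_j$ has no atoms, so $x_j$ is continuous and non-increasing, with $x_j(1)=0$. The function $F_j$ is positive on $[0,1)$. It is strictly decreasing if $c_j<n$, and equal to $1$ otherwise.

An applicant with score $s$ is admitted to $j$ with probability $q_j(s)=F_j(x_j(s))$. We call $q=(q_j)_{j\in[m]}$ the \emph{admission profile} of $p$. It determines the best payoff of each type,
\[
u(t)=\max_j\, v_j(t)\,q_j(s_j(t)).
\]
Let $\mathcal Q$ be the set of admission profiles of equilibria, ordered pointwise. It is nonempty because an equilibrium exists~\cite[Theorem~4.1]{GMM21}. We order profiles rather than strategies, because different equilibria can give every type the same payoff~\cite[Figure~4(b)]{GMM21}.

\begin{lemma}\label{lem:compact}
Let $(p^i)$ be a sequence of strategies whose $\mu$-average regrets tend to $0$. A subsequence of their admission profiles converges uniformly to an element of $\mathcal Q$.
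\end{lemma}
\begin{proof}
Strategies form a bounded closed convex subset of $L^2(\mu)^m$, so a subsequence converges weakly to a strategy $p$. Along it, $x^i_j(s)\to x_j(s)$ for every $s$. The convergence is uniform, since the functions are monotone and the limit is continuous. Hence $q^i\to q$ and $u^i\to u$ uniformly. The average regret
$\int\big(u^i-\sum_jp^i_j\,v_j\cdot(q^i_j\circ s_j)\big)\,d\mu$
therefore converges to that of $p$, which must be $0$.
\end{proof}

\subsection{Lattice theorem}

We say that the game is \emph{non-degenerate} if $\max_jv_j(t)>0$ for almost every $t$. For almost every $t$ we have $x_j(s_j(t))\leq\mu\{s_j>s_j(t)\}<1$ for all $j$. Thus $u>0$ almost everywhere in a non-degenerate game. An equilibrium then satisfies, for almost every $t$,
\begin{equation}\label{eq:best}
\sum_jp_j(t)=1,\qquad\text{and}\qquad p_j(t)>0\ \Longrightarrow\ v_j(t)\,q_j(s_j(t))=u(t)>0.
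\end{equation}

Given two equilibria $p$ and $p'$, we use primes for the objects attached to $p'$, and set
\[
T^+=\{t: u(t)>u'(t)\},\qquad D_j=\{s\in[0,1]:q_j(s)>q'_j(s)\}.
\]

\begin{lemma}\label{lem:decomp}
In a non-degenerate game, the following hold.
\begin{enumerate}
\item[(a)] For almost every $t$ and every $j$ with $p_j(t)+p'_j(t)>0$, we have $t\in T^+$ if and only if $s_j(t)\in D_j$.
\item[(b)] Each connected component of $D_j$ is an open interval, and $x_j=x'_j$ at both of its endpoints. In particular $0\notin D_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $c_j\geq n$, then $D_j$ is empty. Otherwise $D_j=\{x_j<x'_j\}$ is relatively open in $[0,1]$ and does not contain $1$. A component $I$ with endpoints $a<b$ satisfies $x_j(b)=x'_j(b)$ and $x_j(a)\leq x'_j(a)$. Hence $\nu_j(I)\leq\nu'_j(I)$.

Let $t$ satisfy \eqref{eq:best} for both equilibria. If $t\in T^+$ and $p_j(t)>0$, then
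$v_j(t)q_j(s_j(t))=u(t)>u'(t)\geq v_j(t)q'_j(s_j(t))$, so $s_j(t)\in D_j$.
If $s_j(t)\in D_j$ and $p'_j(t)>0$, then $v_j(t)>0$ and
$u(t)\geq v_j(t)q_j(s_j(t))>u'(t)$, so $t\in T^+$. These three observations give
\[
\mu(T^+)\leq\sum_j\nu_j(D_j)\leq\sum_j\nu'_j(D_j)\leq\mu(T^+).
\]
All three inequalities are therefore equalities. The outer ones give the converses of our two implications almost everywhere, which proves (a). The middle one gives $\nu_j(I)=\nu'_j(I)$ for each component, so $x_j(a)=x'_j(a)$, which proves (b).
\end{proof}

\begin{theorem}\label{thm:lattice}
Consider a non-degenerate continuous game with $\ell=1$. The pointwise supremum and infimum of any nonempty subset of $\mathcal Q$ belong to $\mathcal Q$. Thus $\mathcal Q$ is a complete distributive lattice. In particular, one equilibrium is best for all types and one is worst for all types. Moreover, each school with $c_j<n$ receives the same mass of applications in every equilibrium.
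\end{theorem}
\begin{proof}
Let $p$ and $p'$ be equilibria. Let $p^\vee$ follow $p$ on $T^+$ and $p'$ elsewhere. Let $p^\wedge$ follow $p'$ on $T^+$ and $p$ elsewhere.

By Lemma~\ref{lem:decomp}(a), the measure $\nu^\vee_j$ agrees with $\nu_j$ on $D_j$ and with $\nu'_j$ outside $D_j$. By (b), each component of $D_j$ has the same mass under $\nu_j$ and $\nu'_j$. Hence $x^\vee_j(s)=x'_j(s)$ for $s\notin D_j$. For $s$ in a component $(a,b)$, we get $x^\vee_j(s)=x'_j(b)+\nu_j((s,b))=x_j(s)$. It follows that $q^\vee=\max(q,q')$. The same computation gives $q^\wedge=\min(q,q')$.

By (a), under $p^\vee$ almost every type in $T^+$ receives $u(t)$, and almost every other type receives $u'(t)$. In both cases this is $\max(u(t),u'(t))$, which is the best payoff against $q^\vee$. Likewise, under $p^\wedge$ almost every type receives $\min(u(t),u'(t))$. No deviation gives more, because $q^\wedge\leq q$ and $q^\wedge\leq q'$. So $p^\vee$ and $p^\wedge$ are equilibria.

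Now take a nonempty $\mathcal R\subseteq\mathcal Q$, and a sequence which is dense in $\mathcal R$ for the uniform norm. Its partial maxima belong to $\mathcal Q$ and increase pointwise to $\sup\mathcal R$. By Lemma~\ref{lem:compact}, $\sup\mathcal R\in\mathcal Q$. Infima are treated in the same way. The greatest and least profiles give the best and worst payoffs, since $u$ is monotone in $q$. Finally, applying $0\notin D_j$ to both $(p,p')$ and $(p',p)$ gives $x_j(0)=x'_j(0)$ when $c_j<n$.
\end{proof}

\subsection{Uniqueness theorem}

With a continuum of types there is no first type to eliminate. We instead use two different equilibria to build a finite set of types which violates Definition~\ref{def:alpha}.

\begin{theorem}\label{thm:unique}
In a non-degenerate, strongly $\alpha$-reducible continuous game with $\ell=1$, all equilibria have the same admission profile, and hence the same payoffs.
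\end{theorem}
\begin{proof}
Suppose that two equilibria have different profiles. After exchanging them if needed, some $D_j$ is nonempty. If $s$ lies in a component $(a,b)$ of $D_j$, then $x'_j(s)>x_j(s)\geq x'_j(b)$. Hence $\nu'_j(D_j)>0$, and so $\mu(T^+)>0$.

\emph{Cells.} For each school $j$ and each component $(a,b)$ of $D_j$, consider the interval
\[
J=(x_j(b),x_j(a))=(x'_j(b),x'_j(a)).
\]
The preimage under $x'_j$ of a compact subinterval of $J$ is a compact subset of $(a,b)$. On that subset, $x'_j-x_j$ has a positive lower bound. We can therefore partition $J$ into countably many intervals $C$, short enough that
\begin{equation}\label{eq:cell}
x'_j(s)\in C\ \Longrightarrow\ x_j(s)<\inf C .
\end{equation}
We call these intervals the cells of school $j$, and regard cells of different schools as distinct. For such a cell, set
\[
p(t,C)=p_j(t)\,\one[x_j(s_j(t))\in C],\qquad p'(t,C)=p'_j(t)\,\one[x'_j(s_j(t))\in C].
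\]
The image of $\nu_j$ under $x_j$ is the Lebesgue measure on $[0,x_j(0)]$, and similarly for $p'$. So both functions have integral $|C|$. By Lemma~\ref{lem:decomp}(a), both vanish almost everywhere outside $T^+$. Since $\sum_C|C|=\sum_j\nu_j(D_j)=\mu(T^+)$, we get $\sum_Cp(t,C)=\sum_Cp'(t,C)=1$ for almost every $t\in T^+$.

\emph{A finite cycle.} Give the arc $C\to C'$ the weight $\int p'(t,C)\,p(t,C')\,d\mu(t)$. Each cell $C$ has incoming weight and outgoing weight $|C|$, and the total weight is finite and positive. Take an arc $C\to C'$ of positive weight, and let $R$ be the set of cells reachable from $C'$ along positive arcs, including $C'$. No weight leaves $R$. Since the weights are balanced and summable, none enters $R$, so $C\in R$.

We obtain a cycle $C_0\to\dots\to C_r=C_0$ of positive arcs. Let $j_i$ be the school of $C_i$. Choose types $t_1,\dots,t_r$ which satisfy \eqref{eq:best} and $p'(t_i,C_{i-1})\,p(t_i,C_i)>0$. Each $F_{j_i}$ is strictly decreasing, so \eqref{eq:cell} gives, with indices modulo $r$,
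\begin{equation}\label{eq:cycle}
q_{j_i}(s_{j_i}(t_{i+1}))>q_{j_i}(s_{j_i}(t_i)).
\end{equation}

\emph{The contradiction.} Let $S=\{t_1,\dots,t_r\}$ and $\rho_j=\max\{q_j(s_j(t_i)):j_i=j\}$, where an empty maximum is $0$. Let $(t_h,j)$ be the pair given by Definition~\ref{def:alpha}. Then
\[
\rho_jv_j(t_h)\geq\rho_{j_h}v_{j_h}(t_h)\geq u(t_h)>0.
\]
In particular $\rho_j>0$, so $\rho_j=q_j(s_j(t_i))$ for some $i$ with $j_i=j$. As $s_j(t_h)\geq s_j(t_{i+1})$, inequality \eqref{eq:cycle} gives $q_j(s_j(t_h))>\rho_j$. Thus $v_j(t_h)\,q_j(s_j(t_h))>u(t_h)$, which contradicts the definition of $u$.
\end{proof}

The restriction to $\ell=1$ is necessary. Figure~7 of~\cite{GMM21} gives a strongly $\alpha$-reducible continuous game with $\ell=2$ whose equilibria have different payoffs.

\section{Efficient computation of the equilibrium}\label{sec:algo}

Algorithm~\ref{algo} runs deferred acceptance between types and positions. A type may lose the position she holds, which is why no elimination order is needed. We state the algorithm for general tables $P_j$, because Section~\ref{sec:conv} uses it again.

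\begin{algorithm}[h]
\caption{Deferred acceptance between types and positions.}\label{algo}
\begin{algorithmic}
\State \textbf{Input:} types $t_1,\dots,t_k$ with distinct scores, and non-increasing tables $P_j:\{0,\dots,k-1\}\to[0,1]$.
\State Set $r_{ij}\gets0$ for all $i\in[k]$ and $j\in[m]$. All positions $(j,r)$ are vacant.
\While{some type $i$ holds no position}
\State Let $j$ be the smallest index which maximizes $v_j(t_i)\,P_j(r_{ij})$.
\State Type $i$ proposes to $(j,r_{ij})$, and takes it if it is vacant.
\State Otherwise, between $i$ and the holder, the type with the higher score at $j$ gets the position,
\State \qquad and the rejected type $i'$ sets $r_{i'j}\gets r_{i'j}+1$.
\EndWhile
\State \textbf{Return} for each $i$ the school $a_i$ of the position she holds.
\end{algorithmic}
\end{algorithm}

Given the output, let $R_j(s)=|\{i:a_i=j,\ s_j(t_i)>s\}|$.

\begin{lemma}\label{lem:algo}
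Algorithm~\ref{algo} stops after at most $k^2$ proposals. For every $i$, the school $a_i$ is the smallest index $j$ which maximizes $v_j(t_i)\,P_j(R_j(s_j(t_i)))$.
\end{lemma}
\begin{proof}
An occupied position stays occupied, and the score of its holder never decreases. At any time, type $i$ has been rejected from all positions $(j,r)$ with $r<r_{ij}$. These positions are therefore held by other types, each with a higher score than $i$ at the corresponding school. A type holds at most one position, so $\sum_jr_{ij}\leq k-1$. Thus the indices stay within the tables, and each type makes at most $k$ proposals.

At the end, the same observation gives $R_j(s_j(t_i))\geq r_{ij}$ for all $j$. Equality holds for $j=a_i$. Indeed, $i$ holds $(j,r_{ij})$, and the holder of any later position of $j$ was rejected from $(j,r_{ij})$, so she has a lower score than $i$.

The indices $r_{ij}$ have not changed since the last proposal of $i$. Hence $a_i$ is the smallest maximizer of $v_j(t_i)P_j(r_{ij})$. Replacing $r_{ij}$ by $R_j(s_j(t_i))$ leaves the term $j=a_i$ unchanged and does not increase the others.
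\end{proof}

\begin{theorem}\label{thm:finite}
In every finite game with $\ell=1$ and distinct scores, an exact pure equilibrium can be computed in polynomial time. It is the output of Algorithm~\ref{algo} with the tables
\[
P_j(r)=\sum_{0\leq h<\min(c_j,n)}\binom rh\binom{k-1-r}{n-1-h}\Big/\binom{k-1}{n-1}.
\]
\end{theorem}
\begin{proof}
As in~\cite{GMM21}, $P_j(r)$ is the probability that a uniform set of $n-1$ among $k-1$ types contains fewer than $c_j$ of $r$ specified types. It is non-increasing in $r$ and computable in polynomial time. Suppose that the other students follow the strategy $t_i\mapsto a_i$. A student of type $t_i$ who applies to $j$ is then admitted with probability $P_j(R_j(s_j(t_i)))$. By Lemma~\ref{lem:algo}, applying to $a_i$ is a best response. Each of the at most $k^2$ proposals takes $O(m)$ arithmetic operations.
\end{proof}

\section{Convergence theorem}\label{sec:conv}

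We now turn the algorithm into a recommendation for every type of a continuous game with $\ell=1$. Values are scaled to lie in $[0,1]$.

\paragraph{Estimating admission probabilities.}
Each $F_j$ is $n$-Lipschitz, as one sees by coupling the $n-1$ trials. Using only this fact would cost a factor $n^2$ in the number of samples. The next lemma reduces this factor to $n$.

\begin{lemma}\label{lem:conc}
If $\hat x$ is the mean of $N$ independent Bernoulli variables of parameter $x$, then for all $\lambda>0$,
\[
\PP\big[|F_j(\hat x)-F_j(x)|>\lambda\big]\leq2\exp(-2N\lambda^2/n).
\]
\end{lemma}
\begin{proof}
Let $\mathrm{KL}$ be the relative entropy between Bernoulli distributions. Pinsker's inequality for $n-1$ independent trials gives $2|F_j(\hat x)-F_j(x)|^2\leq(n-1)\,\mathrm{KL}(\hat x\|x)$. The Chernoff--Hoeffding bound~\cite{Hoe63} gives $\PP[\mathrm{KL}(\hat x\|x)\geq z]\leq2e^{-Nz}$. Take $z=2\lambda^2/n$.
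\end{proof}

\paragraph{From samples to cutoffs.}
Fix $\varepsilon\in(0,1)$ and let $L=\lceil4/\varepsilon\rceil$. Draw $t_1,\dots,t_k$ independently from $\mu$. Their scores are almost surely distinct. Run Algorithm~\ref{algo} with the rounded tables $P_j(r)=\lfloor L\,F_j(r/k)\rfloor/L$, which we define for $0\leq r\leq k$. Then set
\[
\hat q_j(s)=P_j(R_j(s)),\qquad g(t)=\text{the smallest $j$ which maximizes } v_j(t)\,\hat q_j(s_j(t)).
\]
The function $\hat q_j$ is non-decreasing and right-continuous, with $\hat q_j(1)=1$. It is determined by the cutoffs $\sigma_{jh}=\min\{s\in[0,1]:\hat q_j(s)\geq h/L\}$ for $h\in[L]$, through the formula $\hat q_j(s)=|\{h:\sigma_{jh}\leq s\}|/L$. Each cutoff is $0$ or the score of a sample. The pure strategy $g$ is thus described by $mL$ numbers.

\begin{theorem}\label{thm:sample}
Consider a continuous game with $\ell=1$ and values in $[0,1]$. Let $\beta\in(0,1)$ and $\kappa=mL+1$. If
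\[
k\geq\frac{64n}{\varepsilon^2}\Big(\kappa\ln(k+1)+\ln\frac{2m}\beta\Big),
\]
then $g$ is an $\varepsilon$-equilibrium with probability at least $1-\beta$. In particular, it is enough to draw
$O\big(nm\varepsilon^{-3}\log(nm/\varepsilon)+n\varepsilon^{-2}\log(1/\beta)\big)$ samples.
\end{theorem}
\begin{proof}
The hypothesis implies $k\geq2\kappa$ and $n(\kappa+1)/k\leq\varepsilon/8$. Let $\mu_k$ be the empirical measure of the samples.

A tuple $I\in\{0,\dots,k\}^{[m]\times[L]}$ specifies cutoffs: $\sigma_{jh}=s_j(t_{I_{jh}})$, or $\sigma_{jh}=0$ if $I_{jh}=0$. These define a strategy $g^I$ by the formulas above, and $g=g^I$ for some $I$. For $j\in[m]$ and $0\leq i\leq k$, define the \emph{test set}
\[
H=\{t:g^I(t)=j,\ s_j(t)>s_j(t_i)\},
\]
where the second condition is dropped if $i=0$. There are $m(k+1)^\kappa$ triples $(I,j,i)$.

Fix a triple and condition on the at most $\kappa$ samples it mentions. This fixes $H$. The other samples remain independent, and there are at least $k/2$ of them. Their frequency in $H$ differs from $\mu_k(H)$ by at most $\kappa/k$. Apply Lemma~\ref{lem:conc} with $\lambda=\varepsilon/8$, and take a union bound. With probability at least $1-\beta$, every test set $H$ of every school $j$ satisfies
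\begin{equation}\label{eq:test}
|F_j(\mu(H))-F_j(\mu_k(H))|\leq\varepsilon/8+n\kappa/k.
\end{equation}

Assume that this event holds. For $j\in[m]$ and $s\in[0,1]$, let $H_s=\{t:g(t)=j,\ s_j(t)>s\}$. The admission profile of $g$ is $q_j(s)=F_j(\mu(H_s))$. Lemma~\ref{lem:algo} gives $g(t_i)=a_i$ for all $i$, so $\mu_k(H_s)=R_j(s)/k$.

Using the sample scores on either side of $s$, we find sets $H^-\subseteq H_s\subseteq H^+$, each empty or a test set, whose empirical measures are within $1/k$ of $\mu_k(H_s)$. By \eqref{eq:test} and the monotonicity of $F_j$,
\[
|q_j(s)-F_j(R_j(s)/k)|\leq\varepsilon/8+n(\kappa+1)/k\leq\varepsilon/4.
\]
Rounding adds at most $\varepsilon/4$, so $|q_j(s)-\hat q_j(s)|\leq\varepsilon/2$ for all $j$ and $s$. Every type plays a best response to $\hat q$, so her regret against $q$ is at most $\varepsilon$.
\end{proof}

\paragraph{Passing to the limit.}
Run this procedure with parameters $\varepsilon_i\to0$ and $\sum_i\beta_i<\infty$. By the Borel--Cantelli lemma and Lemma~\ref{lem:compact}, the uniform distance from the resulting admission profiles to $\mathcal Q$ tends to $0$ almost surely. Under the hypotheses of Theorem~\ref{thm:unique}, the whole sequence converges to the unique equilibrium profile.

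\section{Hardness in the finite case}\label{sec:hard}

Theorem~4.2 of~\cite{GMM21} places approximate equilibria in PPAD when the exponentially large payoff table is written out. Our lower bounds are for the succinct input of Section~\ref{sec:model}, which is also the input of Theorem~\ref{thm:finite}.

\subsection{Circuits and independent types}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each node is the output of exactly one gate, and the nodes of a gate are distinct. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following constraints.
\begin{itemize}
\item \textsc{Not}: if the input is $0$ or $1$, the output is its negation.
\item \textsc{And}: if both inputs are $1$, the output is $1$. If some input is $0$, the output is $0$.
\item \textsc{Purify}: at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
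\end{itemize}
Finding a solution is PPAD-hard, even if each node is the input of exactly one gate~\cite[Corollary~2.3]{DFHM22}. Both reductions represent a node by a probability $y$, called its \emph{signal}. We read $y\leq0.01$ as $0$, $y\geq0.99$ as $1$, and any other signal as $\bot$.

It is convenient to work with an \emph{independent game}. It has $k_0$ types, each of which is present independently with probability $1/2$. Payoffs and regrets are conditional on being present.

\begin{lemma}\label{lem:indep}
Consider an independent game with values in $[0,V]$, and let $\delta>0$. Add dummy types, ranked last in a strict order by every school, until the number $k$ of types is odd and $k-1\geq16Vk_0/\delta$. Every $\delta/2$-equilibrium of the resulting finite game with $n=(k+1)/2$ restricts to a $\delta$-equilibrium of the independent game.
\end{lemma}
\begin{proof}
Dummies never displace original types, so they do not affect the outcome for these types. Fix an original type which is present. The presence indicators of the other original types are $k_0-1$ draws without replacement from an urn of $k-1$ balls, half of which are marked. For $h$ draws from a two-color urn of size $M$, sampling with and without replacement are at total variation distance at most $4h/M$~\cite[Theorem~4]{DF80}. Thus each payoff changes by at most $\delta/4$, and each regret by at most $\delta/2$.
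\end{proof}

\subsection{One application per student and tied scores}

\begin{theorem}\label{thm:ties}
For $\ell=1$ and $\varepsilon=5\cdot10^{-5}$, computing an $\varepsilon$-equilibrium of a finite game with values in $[0,1]$ is PPAD-hard. This holds even if each school has capacity $1$ and at most one pair of tied types.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:indep}, it is enough to consider an independent game with regrets at most $10^{-4}$. The actions which lose at least $0.01$ then have total probability at most $0.01$.

We create one school per node. Each type has one \emph{output school}, which ranks her first and which she values at some $\tau\geq3/8$. She values her one or two \emph{input schools} at $1$, and all other schools at $0$. The signal of a school is the probability that its first type applies to it. After its first type, a school ranks the types which have it as an input, as specified below. All remaining types follow in a strict order.

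\textsc{And}. Use one type, with $\tau=3/4$. An input of signal $y$ is worth $1-y/2$ to her. This is at least $0.995$ if the input is $0$, and at most $0.505$ if it is $1$. So the constraint holds.

\textsc{Purify}. Use two types, tied at the input school, with $\tau_1=0.73$ and $\tau_2=0.52$. Let $h=1-y/2$, where $y$ is the input signal. The input school is worth between $3h/4$ and $h$ to each of them. If $y\leq0.01$, then $3h/4>0.74$. Both types apply to the input school with probability at least $0.99$, and both outputs are $0$. If $y\geq0.99$, then $h\leq0.505$, and both outputs are $1$. For arbitrary $y$, either $h\leq0.715$ and the first output is $1$, or $3h/4>0.53$ and the second output is $0$.

\textsc{Not}. Use the same two types, with two new output schools. Just below them at the input school, place a third type with $\tau=3/8$, whose output school is the output of the gate. If $y\leq0.01$, the input school is worth at most $0.505^2<0.26$ to her, so the output is $1$. If $y\geq0.99$, it is worth at least $0.995^2/2>0.49$, so the output is $0$.
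\end{proof}

\subsection{Several applications and identical values}

\begin{theorem}\label{thm:two}
For every fixed $\ell\geq2$, there is $\varepsilon>0$ such that computing an $\varepsilon$-equilibrium of a finite game with values in $[0,1]$ is PPAD-hard. This holds even if scores are distinct, all capacities are $1$, and every value function is constant, so that the game is strongly $\alpha$-reducible.
\end{theorem}

We describe the tools and the construction, then give the proof.

\paragraph{Menus.}
Fix the reports of the other students. The \emph{menu} of a student is the set of schools $j$ that she obtains by reporting $j$ alone. We use three standard facts.
\begin{enumerate}
\item[(M1)] With any list, she obtains the first listed school in her menu, and is unmatched if there is none. This follows from strategy-proofness~\cite{DF81,Rot82}.
\item[(M2)] Removing another student can only enlarge her menu~\cite{GS85}.
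\item[(M3)] A school stays in her menu if her score there is raised. It is in her menu whenever no student with a higher score lists it.
\end{enumerate}
In an independent game, let each type $t$ draw a list $a_t$ whether or not she is present. Let $M_t$ be her menu against the other present types, and let $\pi_t(j)=\PP[j\in M_t]$.

\begin{lemma}\label{lem:block}
Assume that scores are distinct and capacities are $1$. If $t'$ outranks $t$ at $j$, and $a$ is a list of $t'$ containing $j$, then
\[
\PP[\,t'\text{ is present and }j\in M_t\mid a_{t'}=a\,]\leq\sum_{j'\text{ before }j\text{ in }a}\pi_{t'}(j').
\]
\end{lemma}
\begin{proof}
Suppose that $t$ reports $j$ alone and obtains it while $t'$ is present. Then $t'$ is assigned to a school $j'$ listed before $j$. By (M1) and (M2), $j'$ is in the menu of $t'$ against the present types other than $t$ and $t'$. This last event is independent of $a_{t'}$ and of the presence of $t$ and $t'$. Its probability is at most $2\pi_{t'}(j')$, because $t$ is absent with probability $1/2$. Multiply by the probability $1/2$ that $t'$ is present, and sum over $j'$.
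\end{proof}

\paragraph{Schools and types.}
Fix an integer $B$ such that $\eta=2^{-B}\leq10^{-5}/\ell$, and let $V=100/\eta$. Let $\theta>0$ be a rational constant, small enough in terms of $\ell$ and $B$. The constants hidden in $O(\theta)$ depend only on $\ell$ and $B$.

The types are \emph{blockers}, \emph{choosers}, and $N=\lceil mV/\theta\rceil$ \emph{fillers}. Each school first ranks a few \emph{native} types, then all fillers, then everyone else, always in a strict order. There are five kinds of schools.
\begin{center}
\begin{tabular}{lll}
school & value & native types, from best to worst\\\hline
fallback & $13$ or $14$ & its owner\\
low wire & $16$ & 1 blocker, its writer, its reader\\
middle wire & $24$ & 3 blockers, its writer, its reader (if any)\\
high wire & $42$ & 4 blockers, its writer, its reader (if any)\\
lottery & $V$ & $B$ blockers, its owner
\end{tabular}
\end{center}
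Each blocker is native at exactly one school. Owners, writers and readers are choosers. The signal of a wire is the probability that its writer lists it. Each chooser owns $\ell-2$ lotteries, and is native at three other schools $j_1,j_2,j_3$ of increasing values. There are four kinds of choosers. In the table, $y$ and $y'$ are the signals of the wires which are read, and $G$ is computed in Step 4 below.
\begin{center}\small
\begin{tabular}{lllll}
chooser & $j_1$ & $j_2$ & $j_3$ & $G$\\\hline
splitter & reads low ($y$) & writes middle & writes high & $(2-4y)/16$\\
combiner & reads low ($y$) & reads middle ($y'$) & writes high & $(2-4y+y'(16+4y))/16$\\
middle converter & fallback $14$ & writes low & reads middle ($y$) & $(2-5y)/8$\\
high converter & fallback $13$ & writes low & reads high ($y$) & $(10-29y)/32$
\end{tabular}
\end{center}

\paragraph{Gates.}
Each node of the circuit is a low wire. Gates use new internal wires, as follows.
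\begin{itemize}
\item \textsc{Not}: a splitter reads the input. A converter reads its high wire and writes the output.
\item \textsc{Purify}: a splitter reads the input. A converter on its middle wire writes the first output. A converter on its high wire, followed by a \textsc{Not} gadget, writes the second output.
\item \textsc{And}: the second input goes through a \textsc{Not} gadget and then a splitter. A combiner reads the first input and the middle wire of this splitter. Its high wire goes through a converter and then a \textsc{Not} gadget, which writes the output.
\end{itemize}
The numbers of schools and types are linear in the size of the circuit. For each chooser, the sets of types ranked above her at her different native schools are pairwise disjoint.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We show that the signals of any $\theta/2$-equilibrium of this independent game solve the circuit. The theorem follows with $\varepsilon=\theta/(4V)$: apply Lemma~\ref{lem:indep}, give dummies the common values, and divide all values by $V$.

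\medskip\noindent\emph{Step 1: if a blocker or chooser $t$ is not native at $j$, then $\pi_t(j)\leq\theta$.}
Let $f$ be a filler. If $j\in M_t$, then by (M2) and (M3), $j$ is in the menu of $f$ against the present types other than $t$ and $f$. This event is independent of the presence of $t$, so $\pi_f(j)\geq\pi_t(j)/2$. If $\pi_t(j)>\theta$, every filler has payoff at least $13\theta/2-\theta/2=6\theta$. When present, she is then matched with probability at least $6\theta/V$. The expected number of matched fillers is at least $3N\theta/V>m$, which is impossible.

\medskip\noindent\emph{Step 2: a present blocker closes her school.}
A blocker of $j$ gets at least $13\eta$ by listing $j$ alone. By Step 1, any list without $j$ gives her at most $\ell V\theta$. She therefore omits $j$ with probability $O(\theta)$.

Fix a chooser $t$. For a native school $j$ of $t$, let $E_j^-$ be the event that no type above $t$ at $j$ is present. Let $E_j^+$ be the event that no blocker of $j$ is present. By (M3), Lemma~\ref{lem:block} and Step 1,
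\begin{equation}\label{eq:sandwich}
E_j^-\subseteq\{j\in M_t\},\qquad \PP[\,j\in M_t\text{ and not }E_j^+\,]=O(\theta).
\end{equation}
The pairs $(E_j^-,E_j^+)$ are independent across the native schools of $t$. Moreover $E_j^-=E_j^+$ unless $t$ reads $j$.

\medskip\noindent\emph{Step 3: choosers report regular lists.}
The \emph{core} of a list of $t$ is its restriction to $\{j_1,j_2,j_3\}$. A list is \emph{regular} if it contains all her lotteries and its core is $(j_2,j_1)$ or $(j_3,j_1)$. Let $W(\sigma)$ be her payoff from reporting only a core $\sigma$ of length at most $2$, and let $W^*=\max(W(j_2,j_1),W(j_3,j_1))$. From (M1) and \eqref{eq:sandwich}, we get three comparisons.
\begin{itemize}
\item Replacing $(j_3,j_2)$ by $(j_3,j_1)$ gains at least
\[
v_{j_1}\PP[E^-_{j_1}]\,(1-\PP[E^+_{j_3}])-v_{j_2}\PP[E^+_{j_2}]-O(\theta).
\]
The main term is $16\cdot\frac14\cdot\frac{15}{16}-3=\frac34$ for a splitter or combiner. It is at least $13\cdot\frac78-8>\frac34$ for a converter.
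\item Swapping a pair into decreasing order of value gains the difference of the values times the probability that both schools are in $M_t$. This is at least $2\cdot2^{-5}\cdot2^{-5}=2^{-9}$.
\item Appending $j_1$ to $(j_2)$ or $(j_3)$ gains at least $13\cdot\frac14\cdot\frac12-O(\theta)$.
\end{itemize}
The empty core and $(j_1)$ are no better than $(j_1,j_2)$. Hence every core $\sigma$ of length at most $2$, other than $(j_2,j_1)$ and $(j_3,j_1)$, satisfies $W(\sigma)\leq W^*-2^{-9}+O(\theta)$.

Let $\zeta\leq10^{-5}+O(\theta)$ be the probability that $M_t$ contains a lottery of $t$. Listing all her lotteries and then the best core gives at least $V\zeta+\max(0,W^*-42\zeta)$.

Any given lottery of $t$ is her only available one with probability at least $\eta(1-\ell\eta)-O(\theta)$. By Step 1, a list which omits it gives at most $V\zeta-99+42+O(\theta)$, so it loses at least $50$. A list with all her lotteries has a core $\sigma$ of length at most $2$, and gives at most $V\zeta+W(\sigma)+O(\theta)$. Since $42\cdot10^{-5}<2^{-11}$, it loses at least
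\begin{equation}\label{eq:loss}
W^*-W(\sigma)-2^{-11}-O(\theta).
\end{equation}
For small $\theta$, every irregular list thus loses at least $2^{-10}$. So the list of $t$ is regular with probability $1-O(\theta)$.

\medskip\noindent\emph{Step 4: the choice between the two cores.}
Suppose that $t$ reads a wire $j$ written by $t'$. In a regular list of $t'$ which contains $j$, only her lotteries precede $j$. By Lemma~\ref{lem:block}, \eqref{eq:sandwich} and Step 3,
\[
\PP[\,t'\text{ is present},\ j\in a_{t'},\ j\in M_t\,]\leq10^{-5}+O(\theta).
\]
Call $j_i$ \emph{free} if none of its blockers is present and, in case $t$ reads it, its writer is absent or does not list it. A chooser reads at most two wires. So, outside an event of probability $2\cdot10^{-5}+O(\theta)$, each of $j_1,j_2,j_3$ is in $M_t$ exactly when it is free.

The three schools are free independently. If $j_i$ has $b$ blockers, it is free with probability $f_i=2^{-b}$, multiplied by $1-y/2$ if $t$ reads it and its signal is $y$. Therefore $W(j_3,j_1)-W(j_2,j_1)$ is within $0.002+O(\theta)$ of
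\[
G=f_3\,(v_{j_3}-f_1v_{j_1})-f_2\,(v_{j_2}-f_1v_{j_1}).
\]
Substituting the values gives the last column of the table of choosers. If $G\geq1/20$, then by \eqref{eq:loss} regular lists with core $(j_2,j_1)$ lose at least $1/40$. For small $\theta$, the core is then $(j_3,j_1)$ with probability at least $0.99$. Symmetrically, if $G\leq-1/20$, the core is $(j_2,j_1)$ with probability at least $0.99$.

\medskip\noindent\emph{Step 5: the gates are satisfied.}
Evaluating $G$ in the table gives the following rules.
\begin{itemize}
\item On input $0$ or $1$, a splitter writes a copy on its middle wire and the negation on its high wire.
\item A converter writes $0$ if $y\leq0.01$, and writes $1$ if $y\geq0.49$.
\item A combiner writes $1$ if its low input is $0$ or its middle input is $1$. It writes $0$ if its low input is $1$ and its middle input is $0$.
\end{itemize}
These rules imply the constraints of \textsc{Not} and \textsc{And}, and that of \textsc{Purify} on inputs $0$ and $1$. Finally, whatever the input, Step 3 shows that the two signals written by a splitter sum to at least $0.99$. One of them is at least $0.49$, so one of the two converters which read them in a \textsc{Purify} gadget writes $1$. Thus the first output is $1$ or the second output is $0$.
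\end{proof}

Applying either reduction to a cycle of three \textsc{Not} gates gives a game with no pure $\varepsilon$-equilibrium, since pure strategies only produce the signals $0$ and $1$.

\section{Conclusion and open questions}

For finite games with arbitrary preferences, an exact equilibrium can be computed in polynomial time when $\ell=1$ and scores are distinct. Dropping either condition makes even approximation PPAD-hard. For non-degenerate continuous games with $\ell=1$, we proved that equilibrium admission profiles form a lattice, which is a single point under strong $\alpha$-reducibility. The following questions are not settled here.
\begin{itemize}
\item \textbf{Mixed equilibria of finite games.} Theorem~\ref{thm:lattice} uses the continuity of the functions $x_j$. What is the structure of the set of mixed equilibria when there are finitely many types?
\item \textbf{Few schools.} Our reductions need an unbounded number of schools. Is there a polynomial-time approximation scheme for $\ell\geq2$ when $m$ is fixed?
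\item \textbf{Number of samples.} Can the dependence on $m$ and $\varepsilon$ in Theorem~\ref{thm:sample} be improved?
\end{itemize}

\end{document}
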